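# The Size of Plant-Independent Bases in Event-Triggered Parameterized Control for Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered parameterized control, the actuator stores a few basis functions and no model of the plant. This paper asks how many functions are needed if they are chosen without knowing the plant. We consider all discrete-time linear plants with $m$ inputs, of any order, whose open loop and closed loop gains in a quadratic Lyapunov norm are at most $\Lambda$ and $\rho$. That norm must decay at a rate $\gamma\in(\rho,\Lambda)$ for $M$ steps after each transmission. Let $\kappa=\log(\Lambda/\rho)/\log(\gamma/\rho)$. For $M\le\kappa m$, we show that the least number of functions is exactly $\lceil(1-1/\kappa)M\rceil$, and that unit pulses attain it. For longer horizons, with the gains and the rate fixed, the number saturates at order $m$. Among all plant-independent linear parameterizations, the smallest packet then has order $m^2$ entries, whereas $O(m)$ entries suffice if the parameterization may depend on the plant. We also derive the consequences for inter-event times and for periodic updates.

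## I. INTRODUCTION

Event-triggered control (ETC) saves communication by transmitting only when a performance condition is about to fail. The savings grow if the actuator can vary the input between transmissions. In event-triggered parameterized control (ETPC) [1]–[3], it does so by combining a fixed set of functions with coefficients received from the controller. Rajan, Parmeshwar and Tallapragada [1] choose the coefficients subject to a control Lyapunov function (CLF) constraint over $M$ steps, which yields inter-event times of at least $M$. They stress that the actuator needs no model and that the packet does not grow with the duration of the signal. However, they check feasibility only after both the plant and the functions are given. In this paper, we ask how small a set of functions can be if it must make the CLF constraint feasible for a whole class of plants.

### A. Literature Review

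Introductions to ETC can be found in [4], [5]. Model-based ETC [6] and generalized holds [7] shape the input using the plant matrices. Dead-beat and packetized predictive schemes [8], [9] transmit input samples, which amounts to using unit pulses as basis functions. ETPC was introduced in [2] and extended to nonlinear systems in [3]. The work closest to ours is [1], which gives a sufficient linear matrix inequality for feasibility and a general guarantee for $M=1$. Fixed bases also appear in predictive control, as Laguerre functions [10] and move blocking [11].

Plant-independent bases are central to spectral filtering [12]. For control, [13] and [14] use a small number of fixed filters to approximate stable feedback laws with real nonnegative closed loop spectra. There, the state is fed back at every step, while here a possibly unstable plant runs in open loop between events. Input sequences that serve every controllable plant are studied in [15], for the different purpose of experiment design.

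Finally, a loop that contracts by $\rho$ when closed and expands by $\Lambda$ when open is stable if it is closed often enough. This rate condition is classical [16], [17], and our simplest design is an instance of it. To our knowledge, it was not known to be necessary for arbitrary basis functions.

### B. Contributions

For the class of plants described in the abstract, we obtain the following results.

- We find the least number of plant-independent functions exactly when $M\le\kappa m$. In this range, no choice of functions improves on applying feedback at selected steps and zero input at the others.
- We show that $O(m)$ pulses keep the CLF constraint feasible for every horizon and every plant order, and that this order is optimal. The constants depend only on $\rho,\gamma,\Lambda$.
- For arbitrary linear parameterizations, we find the least packet size exactly when $M\le m$, and show that it is $\Theta(m\min\{m,M\})$ in general. A plant-dependent parameterization needs only $O(m)$ entries. Thus, keeping the model from the actuator costs a factor of order $\min\{m,M\}$ in the worst case.
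- For any $r<M$ functions and $m\ge M-r$, we construct a plant for which updates with period $M$ leave an uncontrollable mode at $\rho^r\Lambda^{M-r}$. For sufficiently many inputs, and apart from a boundary case, we also find the largest inter-event time that $r$ functions can guarantee under the triggering rule of [1].

### C. Notation

We write $[a,b]_{\mathbb Z}:=[a,b]\cap\mathbb Z$ and $\log^+ t:=\max\{0,\log t\}$. The Euclidean norm and its induced norm are $\|\cdot\|$. For $P\succ0$, the norm $(x^\top Px)^{1/2}$ and its induced norm are $\|\cdot\|_P$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $A^\dagger$ is its pseudoinverse. Eigenvalues are counted with algebraic multiplicity. Orthogonality of matrices refers to the inner product $\operatorname{tr}(X^\top Y)$. The *pulse at* $j$ is the function equal to one at $j$ and zero elsewhere.

## II. PROBLEM SETUP

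This section recalls the controller of [1] and defines the quantities that we study.

### System Dynamics and Control Law

The plant is
$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad t\in\mathbb N_0, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\|d(t)\|\le D$. At the event time $t_k$, the controller sends a packet $\mathbf a(k)\in\mathbb R^s$. Until the next event, the actuator applies
$$u(t_k+\tau)=\mathbb P(\tau)\mathbf a(k). \tag{2}$$
We call any map $\mathbb P:\mathbb N_0\to\mathbb R^{m\times s}$ a *parameterization of size $s$*. In [1], it is generated by a set $\Phi=\{\phi_0,\dots,\phi_{r-1}\}$ of scalar functions, so that $s=mr$ and
$$\mathbb P(\tau)a=\sum_{j=0}^{r-1}\phi_j(\tau)a_j,\qquad a_j\in\mathbb R^m. \tag{3}$$

Let $V(x):=x^\top Px$ with $P\succ0$, let $0<\alpha<\beta<1$, and put $\gamma:=\sqrt\alpha$. Define $G(\tau):=\sum_{j=0}^{\tau-1}A^{\tau-1-j}B\mathbb P(j)$. With $x=x(t_k)$, the packet minimizes a quadratic cost subject to the CLF constraint
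$$\|A^\tau x+G(\tau)a\|_P\le\gamma^\tau\|x\|_P,\qquad\forall\tau\in[0,M]_{\mathbb Z}. \tag{4}$$
The cost plays no role below. The events are given by $t_0=0$ and
$$t_{k+1}=\min\big\{t>t_k:\ \bar V(t+1|t_k)>\max\{\epsilon^2,\beta^{t-t_k+1}V(x(t_k))\}\big\}. \tag{5}$$
Here $\epsilon:=D/\sigma$ for a design parameter $\sigma>0$, and
$$\bar V(t+1|t_k):=V(\zeta)+\lambda_{\max}(P)(D^2+2D\|\zeta\|),\qquad \zeta:=Ax(t)+B\mathbb P(t-t_k)\mathbf a(k).$$
If the packet $\mathbf a(k)$ is used at time $t$, then $V(x(t+1))\le\bar V(t+1|t_k)$.

Fix constants $0<\rho<\gamma<\Lambda$. Let $\mathcal C_m$ be the class of all triples $(A,B,P)$ with $m$ inputs, of any order $n$, that satisfy the following assumptions.

**(A1)** $\|A\|_P\le\Lambda$.

**(A2)** There is a $K$ such that $A_c:=A+BK$ satisfies $\|A_c\|_P\le\rho$.

Every stabilizable pair belongs to such a class for suitable $P,\rho,\gamma,\Lambda$. We use the constants
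$$\kappa:=\frac{\log(\Lambda/\rho)}{\log(\gamma/\rho)}>1,\qquad \theta:=1-\frac1\kappa=\frac{\log(\Lambda/\gamma)}{\log(\Lambda/\rho)}, \tag{6}$$
for which $\rho^\theta\Lambda^{1-\theta}=\gamma$.

### Objective

A parameterization is *$M$-feasible* for $(A,B,P)$ if (4) has a solution $a$ for every $x$. It is *$(m,M)$-universal* if it is $M$-feasible for every member of $\mathcal C_m$. We wish to determine

- $r^*(m,M)$, the least number of functions for which (3) is universal;
- $s^*(m,M)$, the least size of any universal parameterization.

**Remark 1.** Only the actuator is ignorant of the plant. The controller knows $(A,B,P)$, and the packet may depend on the plant and the state in an arbitrary way. •

## III. DESIGN OF THE PARAMETERIZATIONS

In this section, we give two universal designs and a plant-dependent benchmark.

### A. Design for a Given Horizon

The first design applies the rate condition of [16], [17].

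**Proposition 2.** *(Evenly spread pulses).* The pulses at $\lfloor j/\theta\rfloor$, $j\in[0,\lceil\theta M\rceil-1]_{\mathbb Z}$, are $(m,M)$-universal for every $m$.

*Proof.* Choose the coefficients so that the nominal input is $K$ times the nominal state at the pulse times. At all other times the input is zero. Since $\lfloor j/\theta\rfloor\le\tau-1$ exactly when $j<\theta\tau$, there are $k=\lceil\theta\tau\rceil$ pulse times before any $\tau\le M$. Hence the left side of (4) is at most $\rho^k\Lambda^{\tau-k}\|x\|_P\le\gamma^\tau\|x\|_P$. ∎

### B. Design for All Horizons

Next, we show that the number of functions need not grow with $M$ or $n$. Dead-beat control does not achieve this, since it may take $n$ steps and may violate (4) on the way. With $\bar\rho:=\rho/\gamma$, let
$$c:=\frac{\log\frac{1+\bar\rho+2\bar\rho^2}{\bar\rho(1-\bar\rho)}}{\log\frac{1+\bar\rho}{2\bar\rho}},\qquad c':=\frac{\log\frac{2^{c+1}}{(1-\bar\rho)^2}}{\log(1/\bar\rho)}. \tag{7}$$

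For the rest of this section, we use the variables $\gamma^{-\tau}P^{1/2}x(\tau)$ and $\gamma^{-\tau}u(\tau)$. This replaces $(\rho,\gamma,\Lambda)$ by $(\bar\rho,1,\Lambda/\gamma)$. It preserves $\kappa$, the size of a parameterization, and the span of any set of pulses. We may therefore take $P=I$, $\gamma=1$, $\rho=\bar\rho$ and $\Lambda/\rho=\rho^{-\kappa}$.

Since $A-A_c$ has rank at most $m$, we have $\sigma_i(A)\le\rho$ for $i>m$. Thus
$$\prod_{i=1}^k\sigma_i(A)\le\rho^{k-\kappa m},\qquad\forall k\in[0,n]_{\mathbb Z}. \tag{8}$$
For a square matrix $X$, let $h(X)$ be the product of $\max\{1,|\lambda|/\rho\}$ over its eigenvalues $\lambda$. With $\lambda_i$ denoting the eigenvalues of $A$, define
$$\Delta:=2\rho^{-\kappa m},\qquad b_\lambda(z):=\frac{\rho(\lambda z-1)}{\bar\lambda-\rho^2z},\qquad b(z):=\prod_{|\lambda_i|>\rho}b_{\lambda_i}(z).$$
The identity
$$|\bar\lambda-\rho^2z|^2-\rho^2|\lambda z-1|^2=(|\lambda|^2-\rho^2)(1-\rho^2|z|^2) \tag{9}$$
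shows that $|b(z)|\le1$ for $|z|\le1/\rho$, with equality on the boundary.

We first need a resolvent bound that is free of $n$. Studying low-rank perturbations through the value distribution of the resolvent is an idea from [18], and the averaging step below is that of Cartan's identity [19].

**Lemma 3.** We have $h(A)\le\Delta$ and
$$\|b(z)(I-zA)^{-1}\|\le\big(\Delta/h(A)\big)^{\frac{1+\rho}{1-\rho}},\qquad |z|=1. \tag{10}$$

*Proof.* Fix unit vectors $v,w\in\mathbb C^n$ and let $A_\eta:=A+\eta wv^*$, where $\eta\in\mathbb C$ and $|\eta|=\rho$. Suppose that $A_\eta$ has $k\ge1$ eigenvalues of modulus greater than $\rho$. Let the columns of $W$ be an orthonormal basis of the corresponding invariant subspace, and put $X:=W^*AW$. The formula for the determinant of a rank-one update, the bound $\sigma_i(X)\le\sigma_i(A)$, and (8) give
$$\rho^kh(A_\eta)=|\det(W^*A_\eta W)|\le|\det X|+\rho\|\operatorname{adj}X\|\le2\rho^{k-\kappa m}.$$
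Hence $h(A_\eta)\le\Delta$, and this also holds if $k=0$.

Let $f(z):=v^*(I-zA)^{-1}w$. Then
$$\det(I-zA_\eta)=\det(I-zA)\,\big(1-\eta zf(z)\big).$$
Average the logarithm of the modulus over the circles $|z|=1/\rho$ and $|\eta|=\rho$. By Jensen's formula, the mean of $\log|\det(I-zA)|$ over $z$ is $\log h(A)$, and likewise for $A_\eta$. By the same formula, the mean of $\log|1-\eta zf(z)|$ over $\eta$ is $\log^+|f(z)|$. Therefore
$$\log h(A)+\frac1{2\pi}\int_0^{2\pi}\log^+|f(e^{\mathrm it}/\rho)|\,dt\le\log\Delta.$$
In particular, $h(A)\le\Delta$.

The rational function $bf$ has no pole in $|z|<1/\rho$, and $|bf|=|f|$ on the boundary. At points with $|z|=1$, the Poisson kernel of this disc is at most $(1+\rho)/(1-\rho)$. The Poisson–Jensen formula now gives
$$\log|b(z)f(z)|\le\frac{1+\rho}{1-\rho}\log\frac{\Delta}{h(A)}.$$
Since $v$ and $w$ are arbitrary, (10) follows. ∎

**Proposition 4.** *(Consecutive pulses).* Let $r:=\lceil c\kappa m+c'\rceil$. The pulses at $0,1,\dots,r-1$ are $(m,M)$-universal for every $M$. Moreover, for each plant, one coefficient law, linear in $x$, satisfies (4) for all $\tau\in\mathbb N_0$.

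*Proof.* We cancel the modes of modulus greater than $\mu:=(1+\rho)/2$ and let the others decay. Write $h:=h(A)$ and $J:=\{i:|\lambda_i|>\mu\}$. The choice of $r$ gives
$$\rho^r\Delta^c\le(1-\rho)^2/2. \tag{11}$$

First, we establish two scalar estimates for $|z|=1$. If $|\lambda|>\mu$, then
$$\frac{|z-1/\lambda|}{|b_\lambda(z)|\,(1-\rho/|\lambda|)}\le\frac{|\lambda|+\rho^2}{\rho(|\lambda|-\rho)}\le\Big(\frac{|\lambda|}\rho\Big)^c. \tag{12}$$
Indeed, the middle term decreases with $|\lambda|$, and by (7) it equals $(\mu/\rho)^c$ at $|\lambda|=\mu$. If $\rho<|\lambda|\le\mu$, then
$$\frac1{|b_\lambda(z)|}\le\frac{|\lambda|-\rho^2}{\rho(1-|\lambda|)}\le\Big(\frac{|\lambda|}\rho\Big)^c. \tag{13}$$
The first inequality holds because, by (9), the left side is largest when $\lambda z=|\lambda|$. For the second, put $|\lambda|=\rho e^t$ and let $\psi(t)$ be the logarithm of the middle term. Then
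$$\psi(0)=0,\qquad\psi'(t)=\frac{1-\rho^2}{1+\rho^2-2\rho\cosh t},$$
so $\psi$ is convex on $[0,\log(\mu/\rho)]$. By (7), $\psi(t)\le ct$ at the right endpoint, and hence on the whole interval. This also shows that $c\ge\psi'(0)=(1+\rho)/(1-\rho)$.

Now we define the input. The middle term of (12) exceeds $1/\rho$, so $\rho^{-|J|}\le h^c\le\Delta^c\le\rho^{-r}$. Thus $|J|\le r$, and we may set
$$\omega(z):=z^{r-|J|}\prod_{i\in J}(z-1/\lambda_i),\qquad \Omega:=\prod_{i\in J}(I-A_c/\lambda_i),\qquad \xi:=A_c^r\Omega^{-1}x.$$
These are real, and $\Omega$ is invertible because $\|A_c\|\le\rho<\mu$. If $\omega(z)=\sum_{j=0}^r\omega_jz^j$, then $\Omega=\sum_j\omega_jA_c^{r-j}$. Hence
$$x-\omega(z)\xi=\sum_{j=1}^r\omega_j\big(I-(zA_c)^j\big)A_c^{r-j}\Omega^{-1}x.$$
It follows that $p(z):=(I-zA_c)^{-1}(x-\omega(z)\xi)$ is a polynomial of degree less than $r$. Define the input by $\sum_\tau u(\tau)z^\tau:=Kp(z)$. It is linear in $x$ and is spanned by the given pulses.

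The nominal state $\hat x(\tau)$ has the generating function
$$(I-zA)^{-1}\big(x+zBKp(z)\big)=p(z)+\omega(z)(I-zA)^{-1}\xi.$$
Therefore
$$e(z):=\sum_{\tau\ge0}\big(\hat x(\tau)-A_c^\tau x\big)z^\tau=\omega(z)\big[(I-zA)^{-1}-(I-zA_c)^{-1}\big]\xi.$$
The function $e$ is analytic in $|z|<1/\mu$, since $\omega$ cancels all zeros of $\det(I-zA)$ there.

Finally, we bound $e$ on $|z|=1$. We have $\|\xi\|\le\rho^r\|x\|\prod_{i\in J}(1-\rho/|\lambda_i|)^{-1}$. So (12) and (13) give
$$|\omega(z)/b(z)|\,\|\xi\|\le\rho^rh^c\|x\|.$$
By Lemma 3 and $c\ge(1+\rho)/(1-\rho)$, we have $\|b(z)(I-zA)^{-1}\|\le(\Delta/h)^c$. Also, $\|b(z)(I-zA_c)^{-1}\|\le1/(1-\rho)$. Using $h\le\Delta$ and (11),
$$\|e(z)\|\le\frac{2\rho^r\Delta^c}{1-\rho}\|x\|\le(1-\rho)\|x\|.$$
By Cauchy's estimate, the same bound holds for every coefficient of $e$. Hence $\|\hat x(\tau)\|\le(\rho^\tau+1-\rho)\|x\|\le\|x\|$ for all $\tau\ge1$. ∎

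### C. A Plant-Dependent Benchmark

An actuator with a model needs only the $n$ entries of the state. A Gramian truncation removes the dependence on $n$.

**Proposition 5.** *(Packet size with a model).* Let $\ell:=\big\lceil\log\frac2{1-\bar\rho}\big/\big(2\log\frac1{\bar\rho}\big)\big\rceil$. For every $M$, each member of $\mathcal C_m$ has an $M$-feasible parameterization of size at most $(2\kappa+\ell)m$.

*Proof.* The matrix $Q:=\sum_{\tau=0}^M(A^\tau)^\top A^\tau$ satisfies $Q-I\preceq A^\top QA$. Let $q_1,\dots,q_k$ be its eigenvalues greater than $1/(1-\rho)$, so that $\rho q_i\le q_i-1$. Horn's inequality [20] states that $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$. Together with (8), it gives
$$\rho^k\prod_{i\le k}q_i\le\prod_{i\le k}\sigma_i(Q^{1/2}A)^2\le\rho^{2k-2\kappa m}\prod_{i\le k}q_i.$$
Hence $k\le2\kappa m$. On the span $\mathcal X_0$ of the remaining eigenvectors, $\|A^\tau x\|^2\le\|x\|^2/(1-\rho)$ for all $\tau\le M$. The subspace
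$$\mathcal X_1:=\{x:\ A_c^\ell x\in\mathcal X_0,\ \ KA_c^\tau x=0\ \ \forall\tau\in[0,\ell-1]_{\mathbb Z}\}$$
has codimension at most $(2\kappa+\ell)m$.

Let the columns of $W$ be an orthonormal basis of $\mathcal X_1^\perp$. Take $\mathbb P(\tau):=KA_c^\tau W$ and $a:=W^\top x$. Writing $x=x'+x''$ with $x'\in\mathcal X_1$ and $x''\perp\mathcal X_1$, the nominal state is $A^\tau x'+A_c^\tau x''$. For $\tau\le\ell$, this equals $A_c^\tau x$. For $\ell<\tau\le M$, its norm is at most
$$\frac{\rho^\ell(\|x'\|+\|x''\|)}{\sqrt{1-\rho}}\le\rho^\ell\sqrt{\frac2{1-\rho}}\,\|x\|\le\|x\|.\qquad∎$$

## IV. ANALYSIS OF UNIVERSAL PARAMETERIZATIONS

We now return to the original variables and prove the lower bounds. Given a parameterization, we construct a plant on which it performs badly. The plant is read off from the Gram matrix of an adjoint trajectory, and this Gram matrix is found as a fixed point.

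### A. Lower Bounds on the Size

Let $\mathcal N\subseteq\mathbb R^T$ be a subspace of codimension $j$. For a $T\times T$ matrix $Z\succ0$, let $\Pi_Z$ be the orthogonal projection onto $Z^{1/2}\mathcal N$, and define
$$\mathcal F(Z):=Z^{1/2}\big(\rho^2\Pi_Z+\Lambda^2(I-\Pi_Z)\big)Z^{1/2}.$$
The map $\mathcal F$ is continuous on positive definite matrices. With $\lambda:=\rho^{T-j}\Lambda^j$, it satisfies
$$\begin{gathered}\rho^2Z\preceq\mathcal F(Z)\preceq\Lambda^2Z,\qquad\det\mathcal F(Z)=\lambda^2\det Z,\\ q^\top\mathcal F(Z)q=\rho^2q^\top Zq,\quad\forall q\in\mathcal N.\end{gathered} \tag{14}$$
Also note that $(A,B,I)\in\mathcal C_m$ whenever
$$\|A^\top\|\le\Lambda\quad\text{and}\quad\|A^\top v\|\le\rho\|v\|,\ \ \forall v\in\ker B^\top. \tag{15}$$
Indeed, $K=-B^\dagger A$ gives $A_c=(I-BB^\dagger)A$, and $I-BB^\dagger$ is the orthogonal projection onto $\ker B^\top$.

The inputs that a parameterization can produce in $T$ steps form the subspace
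$$\mathcal U_T:=\big\{[\,\mathbb P(0)a\ \cdots\ \mathbb P(T-1)a\,]:a\in\mathbb R^s\big\}\subseteq\mathbb R^{m\times T}.$$
The following lemma is the key to the main theorem.

**Lemma 6.** Suppose that $g\in\mathcal U_T^\perp$ has rank $j$. Then there are $(A,B,I)\in\mathcal C_m$ of order $T+1$ and $x\ne0$ such that
$$\|A^Tx+G(T)a\|\ge\rho^{T-j}\Lambda^j\|x\|,\qquad\forall a\in\mathbb R^s, \tag{16}$$
where $A^T$ denotes the $T$th power of $A$.

*Proof.* Take $\mathcal N:=\ker g$. For a $T\times T$ matrix $X\succ0$, let $X'$ be $X$ without its first row and column, and put $X^+:=\operatorname{diag}(X',1)$. The matrices $E_\nu:=\operatorname{diag}(\nu^{2T},\dots,\nu^4,\nu^2)$ satisfy $\nu^2E_\nu^+=E_\nu$. By (14), the map $X\mapsto\mathcal F(X^+)$ therefore sends the compact convex set $\{X:E_\rho\preceq X\preceq E_\Lambda\}$ into itself. Brouwer's theorem gives an $X\succ0$ with
$$X=\mathcal F(X^+).$$
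Taking determinants, $\det X=\lambda^2\det X'$. The Schur complement formula gives $\det X\le X_{11}\det X'$. Hence $X_{11}\ge\lambda^2$.

Choose vectors $y_0,\dots,y_T\in\mathbb R^{T+1}$ with Gram matrix $\operatorname{diag}(X,1)$. Then $\|y_0\|\ge\lambda$ and $\|y_T\|=1$. The matrices $Y_-:=[y_0\ \cdots\ y_{T-1}]$ and $Y_+:=[y_1\ \cdots\ y_T]$ satisfy $Y_-^\top Y_-=X$ and $Y_+^\top Y_+=X^+$. Define the plant by
$$A^\top:=Y_-Y_+^\dagger,\qquad B^\top:=gY_+^\dagger.$$

For any $v$, put $q:=Y_+^\dagger v$. Then $q^\top X^+q=\|Y_+q\|^2\le\|v\|^2$ and $\|A^\top v\|^2=q^\top\mathcal F(X^+)q$. Moreover, $B^\top v=0$ means that $q\in\mathcal N$. Thus (14) implies (15), and the plant belongs to $\mathcal C_m$.

Let $g_0,\dots,g_{T-1}$ be the columns of $g$. Since $Y_+^\dagger Y_+=I$, we have $A^\top y_{\tau+1}=y_\tau$ and $B^\top y_{\tau+1}=g_\tau$. Consequently,
$$y_T^\top\big(A^Tx+G(T)a\big)=y_0^\top x+\sum_{\tau=0}^{T-1}g_\tau^\top\mathbb P(\tau)a=y_0^\top x.$$
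The choice $x=y_0$ gives (16). ∎

We can now state the main theorem.

**Theorem 7.** *(Least number of functions and least packet size).* Let $0<\rho<\gamma<\Lambda$ and $m,M\in\mathbb N$, and let $\kappa,\theta,c,c'$ be given by (6) and (7).

- The least number of functions satisfies
$$\theta\min\{M,\kappa m\}\le r^*(m,M)\le\min\big\{\lceil\theta M\rceil,\lceil c\kappa m+c'\rceil\big\}.$$
In particular, $r^*(m,M)=\lceil\theta M\rceil$ if $M\le\kappa m$.
- If $M\le m$, then $s^*(m,M)=m\lceil\theta M\rceil$.
- In all cases,
$$\tfrac14\,\theta\,m\min\{M,\kappa m\}\le s^*(m,M)\le m\,r^*(m,M).$$

*Proof.* The upper bounds follow from Propositions 2 and 4, since (3) has size $mr$. For the lower bounds, let $\mathbb P$ be universal and let $T\in[1,M]_{\mathbb Z}$. Comparing (16) with (4) gives $\rho^{T-j}\Lambda^j\le\gamma^T$. Equivalently,
$$\operatorname{rank}g\le T/\kappa,\qquad\forall g\in\mathcal U_T^\perp. \tag{17}$$

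Let us prove the first statement. Suppose that $\mathbb P$ has the form (3). If $r\ge M$, there is nothing to prove. Otherwise, put $T:=\min\{M,r+m\}$. There are $T-r\le m$ independent vectors in $\mathbb R^T$ orthogonal to all the vectors $(\phi_i(0),\dots,\phi_i(T-1))$. Using them as rows, and adding zero rows if needed, gives a $g\in\mathcal U_T^\perp$ of rank $T-r$. By (17), $r\ge\theta T$. If $T=M$, this reads $r\ge\theta M$. If $T=r+m$, it rearranges to $r\ge\theta\kappa m$.

For the other statements, we use Flanders' theorem [21]: a linear space of real $m\times T$ matrices, all of rank at most $j$, has dimension at most $j\max\{m,T\}$. Since $\dim\mathcal U_T^\perp\ge mT-s$, (17) gives
$$s\ge mT-\lfloor T/\kappa\rfloor\max\{m,T\},\qquad\forall T\in[1,M]_{\mathbb Z}. \tag{18}$$
If $M\le m$, the choice $T=M$ gives $s\ge m\lceil\theta M\rceil$. This proves the second statement, and also the third when $M\le m$.

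Now let $M>m$. If $\kappa\le4$, the choice $T=m$ gives $s\ge\theta m^2\ge\theta\kappa m^2/4$. If $\kappa>4$, take $T:=\min\{M,\lfloor\kappa m/2\rfloor\}\ge m$, so that $s\ge T(m-T/\kappa)$. For $T=M$, this is at least $mM/2$. For $T=\lfloor\kappa m/2\rfloor$, it equals
$$\frac{\kappa m^2}4-\frac{(\kappa m/2-T)^2}\kappa\ge\frac{\kappa m^2-1}4\ge\frac{\theta\kappa m^2}4.$$
This proves the third statement. ∎

**Remark 8.** The lower bounds remain valid if $\mathcal C_m$ is restricted to controllable plants with $\operatorname{rank}B=m$. Take a plant from Lemma 6 and a state for which (4) is infeasible. Append states $w(t+1)=\Pi_0u(t)$, $w(0)=0$, where $\Pi_0$ is the orthogonal projection onto $\ker B$. This preserves (15) and infeasibility, and it makes the input matrix injective.

For all nearby plants, (4) then bounds the input uniformly. By compactness, infeasibility persists under small perturbations. We may thus shrink $A$ slightly to make (A1) and (A2) strict, and then perturb the pair to a controllable one. •

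One might suspect that the lower bound is caused by the strictness of the CLF constraint. The next result shows that the same quantity limits stabilizability itself when the updates are periodic. Its proof uses the standard normalization argument of nonlinear Perron–Frobenius theory [22].

**Theorem 9.** *(An uncontrollable mode under periodic updates).* Let $\Phi$ be any set of $r<M$ functions, let $m\ge M-r$, and put $\lambda:=\rho^r\Lambda^{M-r}$. Then there are a controllable $(A,B,I)\in\mathcal C_m$ of order at most $M$ and a $y\ne0$ such that
$$A^M=\lambda I,\qquad y^\top G(M)=0.$$
Hence, if $t_k=kM$ and $d\equiv0$, then $y^\top x(kM)=\lambda^ky^\top x(0)$ for every sequence of packets.

*Proof.* Define $\mathcal F$ with $T=M$ and with an $r$-dimensional subspace $\mathcal N$ containing the vectors $\varphi_i:=(\phi_i(0),\dots,\phi_i(M-1))^\top$. In the standard basis of $\mathbb R^M$, let $Se_1:=\lambda e_M$ and $Se_t:=e_{t-1}$ for $t\ge2$. Then $S^M=\lambda I$ and $|\det S|=\lambda$. By (14), the map $\mathcal G(Z):=S^{-\top}\mathcal F(Z)S^{-1}$ preserves determinants. Also, $\operatorname{tr}\mathcal G(Z)\le C\operatorname{tr}Z$ with $C:=\Lambda^2\|S^{-1}\|^2$.

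For $\eta>0$, the map
$$Z\mapsto\frac{\mathcal G(Z)+\eta I}{\operatorname{tr}\mathcal G(Z)+M\eta}$$
sends the nonempty compact convex set $\{Z:\operatorname{tr}Z=1,\ Z\succeq\eta(C+M\eta)^{-1}I\}$ into itself. A fixed point satisfies $\nu Z_\eta=\mathcal G(Z_\eta)+\eta I$ for some $\nu>0$. Comparing determinants gives $\nu\ge1$. Hence
$$S^\top Z_\eta S\preceq\mathcal F(Z_\eta)+\eta S^\top S.$$

Let $Z$ be a limit point of $Z_\eta$ as $\eta\to0$. As $\operatorname{tr}Z=1$, we can write $Z=L^\top L$, where $L\in\mathbb R^{n\times M}$ has full row rank and $1\le n\le M$. Applying (14) before taking the limit, we get
$$\|LSq\|\le\Lambda\|Lq\|,\ \ \forall q\in\mathbb R^M,\qquad\|LSq\|\le\rho\|Lq\|,\ \ \forall q\in\mathcal N.$$
By the first inequality, the equation $A^\top L=LS$ defines a matrix $A$ with $\|A\|\le\Lambda$ and $A^M=\lambda I$. The subspace $(L\mathcal N)^\perp$ has dimension at most $M-r\le m$. Let the columns of $B$ span it. Then $\ker B^\top=L\mathcal N$, and (15) holds.

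All eigenvalues of $A$ have modulus $\lambda^{1/M}>\rho$, whereas (A2) bounds the uncontrollable ones by $\rho$. So $(A,B)$ is controllable.

Put $y:=Le_M$. Then $(A^\top)^{M-1-\tau}y=Le_{\tau+1}$ for $\tau\in[0,M-1]_{\mathbb Z}$, so $y\ne0$ because $L\ne0$. Finally,
$$y^\top G(M)a=\sum_{i}\sum_{\tau=0}^{M-1}\phi_i(\tau)(Le_{\tau+1})^\top Ba_i=\sum_i(L\varphi_i)^\top Ba_i=0.\qquad∎$$

The value $\lambda$ cannot be increased, since feedback at $r$ pulse times gives a gain of at most $\lambda$ per period. The mode in Theorem 9 is a form of pathological sampling. Unlike the infeasibility in Remark 8, it may disappear when the plant is perturbed.

### B. Inter-Event Times

The following lemma is a version of [1, Theorem 8] with a threshold expressed through $\Lambda$.

**Lemma 10.** Let $(A,B,P)\in\mathcal C_m$ and $\chi:=\lambda_{\max}(P)/\sqrt{\lambda_{\min}(P)}$. Suppose that every packet satisfies (4) and that
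$$\sigma\chi\sum_{j=0}^{\tau-1}\Lambda^j\le\beta^{\tau/2}-\gamma^\tau,\qquad\forall\tau\in[1,M]_{\mathbb Z}. \tag{19}$$
Then, under the rule (5), $t_{k+1}-t_k\ge M$ for all $k$, and $V(x(t))\le\max\{\epsilon^2,\beta^tV(x(0))\}$ for all $t$.

*Proof.* We have $\bar V^{1/2}\le\|\zeta\|_P+\chi D$ and $\|d(t)\|_P\le\chi D$. Let $\tau\in[1,M]_{\mathbb Z}$, and suppose that the packet $\mathbf a(k)$ is used at the times in $[t_k,t_k+\tau-2]_{\mathbb Z}$. Then (4), (19) and $D=\sigma\epsilon$ give
$$\bar V(t_k+\tau|t_k)^{1/2}\le\gamma^\tau\|x(t_k)\|_P+\chi D\sum_{j=0}^{\tau-1}\Lambda^j\le\beta^{\tau/2}\max\{\epsilon,\|x(t_k)\|_P\}.$$
By induction on $\tau$, we obtain $t_{k+1}\ge t_k+M$. The case $\tau=1$ and the rule (5) show that $V(x(t))\le\max\{\epsilon^2,\beta^{t-t_k}V(x(t_k))\}$ for $t_k<t\le t_{k+1}$. Induction on $k$ finishes the proof. ∎

**Theorem 11.** *(Largest guaranteed inter-event time).* Let $\rho<\sqrt\beta<\Lambda$ and $r\in\mathbb N$. Put
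$$T_r:=r\,\frac{\log(\Lambda/\rho)}{\log(\Lambda/\sqrt\beta)},$$
and suppose that $m\ge\lfloor T_r\rfloor+1-r$.

- For every set of $r$ functions, there are a plant in $\mathcal C_m$ and an initial state such that, with $d\equiv0$, the rule (5) gives $t_1\le\lfloor T_r\rfloor$ for every packet $\mathbf a(0)$.
- Suppose that $T_r$ is not an integer, $M=\lfloor T_r\rfloor$, and $\alpha<\beta$ is close enough to $\beta$. Then there is an $(m,M)$-universal set of $r$ pulses. With it, and under (4) and (19), every inter-event time is at least $\lfloor T_r\rfloor$ for every plant in $\mathcal C_m$.

*Proof.* Put $T:=\lfloor T_r\rfloor+1>r$, so that $\rho^r\Lambda^{T-r}>\beta^{T/2}$. As in the proof of Theorem 7, $\mathcal U_T^\perp$ contains a matrix of rank $T-r$. Take the plant of Lemma 6, and let $x(0)$ be a multiple of the vector $x$ there with $\beta^TV(x(0))\ge\epsilon^2$. If $t_1\ge T$, then no event occurs at time $T-1\ge1$. Hence $V(x(T))\le\bar V(T|0)\le\beta^TV(x(0))$, which contradicts (16).

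For the second statement, $\theta M\to rM/T_r<r$ as $\alpha\to\beta$. The claim follows from Proposition 2 and Lemma 10. ∎

## V. NUMERICAL EXAMPLE

We evaluate the bounds for the design parameters used in [1].

**Example 1:** Let $\alpha=0.952$ and $\beta=0.99$. With the matrix $P$ chosen in [1, Example 1], the plant there has $\|A\|_P\approx1.28$ and $\min_K\|A+BK\|_P\approx0.79$. We therefore take $\Lambda=1.3$ and $\rho=0.8$, which gives $\theta\approx0.591$ and $\kappa\approx2.445$.

For that single-input plant, [1] reports that polynomial inputs are feasible up to $M=8$. Now consider all plants with the same bounds and $m=4$ inputs. By Theorem 7, the horizon $M=8$ requires exactly five functions, and the pulses at $0,1,3,5,6$ suffice.

Four functions, such as the cubic polynomials simulated in [1], are not enough. By Theorem 9, some controllable plant of order at most 8 then has an uncontrollable mode at $(0.8\cdot1.3)^4\approx1.17$ under updates with period 8. This happens although each packet has 16 entries, at least twice as many as the state. By Theorem 11, with $T_4\approx7.26$, the largest inter-event time that four functions can guarantee is 7. It is attained once $\alpha$ is moved close enough to $\beta$.

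For $M\ge\kappa m$, Theorem 7 gives $1.44m\le r^*(m,M)\le72m+124$, so the constants are far apart in this example. They are closer for strongly contractive feedback. The lower bound is $(\kappa-1)m$, while in the upper bound $c\to1$ and $c'\to0$ as $\rho/\gamma\to0$.

## VI. CONCLUSION

We studied ETPC with basis functions that must serve every linear plant with given open loop and closed loop gains. For horizons $M\le\kappa m$, exactly $\lceil\theta M\rceil$ functions are needed, and evenly spread pulses are optimal. Beyond that range, order $m$ functions are necessary and sufficient for fixed gains and decay rate, whatever the horizon and the plant order. The packet size can thus be independent of the duration of the signal. For long horizons, however, it must be quadratic in the number of inputs unless the linear parameterization depends on the plant. We have not determined the exact value of $r^*$ for $M>\kappa m$ or of $s^*$ for $M>m$.
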